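# Easy Data for Nonlinear ICA: Which Deterministic Continuous-Time Sources Survive Lossless Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) can undo linear mixtures of deterministic signals. When is separation still possible if the mixture is nonlinear and has memory? We answer this for bounded, uniformly continuous signals in continuous time, mixed by any continuous, time-invariant map that loses no information. Signals are called independent if all combinations of their waveforms occur together. A signal is called deterministic if the closure of its time shifts has finite dimension.

We prove that a nonconstant deterministic source is contained in a single output of every independent decomposition of the data if and only if it is indecomposable and cannot be modulated by the pure tones of the other sources. The other sources need not be deterministic. It follows that finite-dimensional transitive flows without nonconstant tones have unique prime factorizations. For bi-Lipschitz mixtures of sources satisfying quantitative regularity, expansivity and mixing conditions, we also prove a polynomial, data-dependent error bound for finite, noisy records. The corresponding algorithm is not claimed to be efficient.

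## 1 Introduction

Independent Component Analysis (ICA) seeks independent sources $s_1,\dots,s_d$ that explain an observed signal $x$. In the linear model the explanation is essentially unique unless two sources are Gaussian [Comon, 1994]. Huang, György and Szepesvári [2015a,b] observed that the standard demonstrations of ICA use signals that are not random at all. They asked what makes such data easy, and gave an answer for linear mixtures in terms of empirical fourth moments.

Periodic signals, their main example, stop being easy once linearity is dropped. Take $s_1(t)=e^{it}$ and $s_2(t)=e^{i\sqrt2t}$. The pair $(s_1,s_1s_2)$ carries the same information as $(s_1,s_2)$, and its components are just as independent. A method that allows nonlinear mixing cannot tell which pair is the true one. Does something similar happen for every deterministic source? One might expect so, since nonlinear ICA of random vectors is badly non-unique [Hyvärinen and Pajunen, 1999]. Could a sufficiently elaborate filter spread a trajectory of the Lorenz system over two independent outputs, so that neither determines it? Would it help to mix in some noise first?

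We show that modulation by tones, as in the example, is the only way in which an indecomposable deterministic source can be lost. Tones thus take over the role of Gaussians. A periodic source is identifiable exactly when the remaining sources have no nonconstant tone, whereas a trajectory dense in the Lorenz attractor is identifiable among arbitrary independent companions. The criterion assumes lossless mixing, but it needs no differentiability, no densities and no invariant measure.

The proof uses continuous time in an essential way. Any decomposition of the data lets us delay one output while keeping the others fixed, which gives a continuous path of symmetries of the data. A dimension argument shows that, along such paths, the other sources can influence a deterministic source only through their tones.

### 1.1 Notation

A *flow* is a compact metric space $Y$ with a continuous action $(Y^t)_{t\in\mathbb R}$. It is *transitive* if some orbit is dense, and *trivial* if it is a point. Dimension means covering dimension. A *morphism* is a continuous map commuting with the actions, and its image is a *factor*. A *decomposition* of $Z$ is an isomorphism $Z\cong U\times V$, with coordinates written $u(z),v(z)$. On such a product, $U^t$ also denotes $U^t\times\mathrm{id}$. A nontrivial flow is *prime* if it has no decomposition into two nontrivial flows.

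One map is a *function of* another if it is constant on the fibres of the latter. For continuous maps on compact spaces, this dependence is automatically continuous. We write $G(Z)$ for the path component of the identity in the automorphism group of $Z$, with the uniform topology.

## 2 Main Results

A *signal* is a bounded, uniformly continuous function from $\mathbb R$ to a Euclidean space. Its *hull* $H(s)$ is the closure of its time shifts under locally uniform convergence. This is a transitive flow. We call $s$ *deterministic* if $H(s)$ is finite-dimensional. Every bounded solution of an autonomous differential equation in $\mathbb R^n$ with a locally Lipschitz right-hand side is deterministic.

Signals $s_1,\dots,s_d$ are *independent* if
$$H(s_1,\dots,s_d)=H(s_1)\times\dots\times H(s_d).$$
In words, any windows chosen separately from the sources also occur simultaneously, to any precision. This holds, for instance, if the empirical distribution of the joint shifts converges to a product of fully supported measures on the hulls. We observe
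$$x(t)=f\big(s_1(t+\cdot),\dots,s_d(t+\cdot)\big),\tag{1}$$
where $f$ is an unknown continuous function on the joint hull. The mixture is *lossless* if the induced map from the joint hull onto $H(x)$ is injective. Even a scalar $x$ can be lossless: such an $f$ exists whenever the fixed points of the joint hull embed in $\mathbb R$ [Kakutani, 1968].

Every explanation of $x$ as a lossless mixture of independent signals therefore decomposes $Z=H(x)$. Write $Z=S\times Y$, where $S$ is the hull of one source and $Y$ is the joint hull of the rest. We call $S$ *identifiable* if, in every decomposition $Z\cong U\times V$, the coordinate $s$ is a function of $u$ alone or of $v$ alone.

Next we describe the obstruction. A *tone* of a transitive flow $Y$ is a continuous function $\chi$ into the unit circle with $\chi(Y^ty)=e^{i\omega t}\chi(y)$ for some frequency $\omega$. Since $C(Y)$ is separable, only countably many frequencies occur. Listing one tone for each frequency gives the *phase map* $\phi_Y:Y\to K_Y$ onto a factor $K_Y$.

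We say that $Y$ *modulates* $S$ if there are homeomorphisms $m_k$ of $S$, depending continuously on $k\in K_Y$ and not all equal, and a flow $\tilde S^t$ on the space $S$, such that
$$m_{K_Y^tk}\circ S^t=\tilde S^t\circ m_k\qquad\text{for all }k,t.\tag{2}$$
That is, recoding the source according to the current phase of $Y$ again gives an autonomous system.

**Theorem 2.1.** *Let $Z=S\times Y$ be a transitive flow with $S$ finite-dimensional. The following are equivalent.*

1. *$Y$ does not modulate $S$.*
2. *For every decomposition $Z\cong U\times V$ there is a decomposition $S\cong\bar U\times\bar V$ whose first coordinate is a function of $u$ and whose second coordinate is a function of $v$.*

*In particular, a nontrivial $S$ is identifiable if and only if it is prime and $Y$ does not modulate it.*

The theorem fails without finite dimensionality, and it fails in discrete time (Section 4.5).

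The criterion can be evaluated for familiar sources. Call $S$ *expansive* if for every $\eta>0$ there is $\delta>0$ such that $\sup_t\operatorname{dist}(S^ts,S^ts')<\delta$ implies $s'=S^\tau s$ for some $|\tau|<\eta$. Hyperbolic attractors have this property [Bowen and Walters, 1972], as does the Lorenz attractor [Tucker, 2002; Araújo et al., 2009].

**Proposition 2.2.** *Let $S\times Y$ be transitive, with $S$ nontrivial and finite-dimensional.*

- *(a) If $S$ is a periodic orbit, it is identifiable if and only if $Y$ has no nonconstant tone.*
- *(b) If $S$ is expansive and is not a periodic orbit, it is identifiable.*

For a statement about all sources at once, call a flow *noise* if it has no nontrivial finite-dimensional factor. The trivial flow qualifies. So does the flow of all 1-Lipschitz signals with values in $[-1,1]$ (Section 4.5).

**Corollary 2.3.** *Let $Z=S_1\times\dots\times S_d\times N$ be transitive, with the $S_i$ prime and finite-dimensional and $N$ noise. The following are equivalent.*

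1. *No $S_i$ is modulated by $\prod_{j\ne i}S_j$.*
2. *Every representation of $Z$ of this form has $d$ sources, and after reordering, its $i$th source coordinate is obtained from $s_i$ by an isomorphism.*

*In particular, every finite-dimensional transitive flow without nonconstant tones is a finite product of primes, uniquely in this sense.*

We turn to finite data. Fix $\lambda>0$. Let $\Omega$ be the flow of 1-Lipschitz signals $\mathbb R\to[-1,1]^p$, with shift $\sigma^t$ and metric
$$\rho(a,b)=\sup_te^{-\lambda|t|}|a(t)-b(t)|,$$
where $|\cdot|$ is the maximum norm. Call a flow $S\subset\mathbb R^p$ *uniformly chaotic* if the following hold for some positive constants $C_0,r_0,\alpha,\beta$ and $\tau_0\le1$.

- **(C1)** The map $(t,s)\mapsto S^ts$ is Lipschitz on $[-1,1]\times S$, and $|S^\tau s-S^{\tau'}s|\ge|\tau-\tau'|/C_0$ for $|\tau|,|\tau'|\le\tau_0$.
- **(C2)** If $|S^ts-S^ts'|\le r_0$ for all $|t|\le n$, then $|s'-S^\tau s|\le C_0e^{-\alpha n}$ for some $|\tau|\le\tau_0$.
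- **(C3)** If $0<r\le1$ and $|t|\ge C_0r^{-\beta}$, the image under $S^t$ of any $r$-ball of $S$ meets every $r$-ball of $S$.

Geodesic flows of closed negatively curved manifolds are examples. Conditions (C1) and (C2) are standard for Anosov flows, and (C3) follows from exponential decay of correlations [Liverani, 2004].

Let the mixture be a bi-Lipschitz morphism $h:\prod_iS_i\to\Omega$, with image $Z$. The data is any nonempty finite set $D\subset\Omega$, and its *niceness* $\nu(D)$ is its Hausdorff distance from $Z$. A *decoder* is a tuple $w=(w_1,\dots,w_d)$ of 1-Lipschitz morphisms $\Omega\to\Omega$. Its error is the remaining cross-talk,
$$\operatorname{err}(w)=\min_{\pi\in\mathrm{Perm}([d])}\max_k\ \sup\big\{\rho(w_kz,w_kz'):z,z'\in Z,\ s_{\pi(k)}(z)=s_{\pi(k)}(z')\big\}.$$
The next section defines an observable loss $\ell_D(w)$, which has one parameter $L\ge1$.

**Theorem 2.4.** *Let $S_1,\dots,S_d$ be uniformly chaotic with common exponents $\alpha,\beta$, and let $h$ be bi-Lipschitz. There is a constant $C$, depending only on the sources, $h$, $\lambda$ and $L$, such that for all $D$ and all decoders $w$,*
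$$\operatorname{err}(w)\le C\big(\ell_D(w)+\nu(D)\big)^\gamma,\qquad\gamma=\frac{\min\{1,\alpha/(2\lambda)\}}{(1+\beta)^2}.$$
*If $L$ exceeds a constant depending on the sources and the mixture, then every minimizer $\hat w$ of $\ell_D$ satisfies $\operatorname{err}(\hat w)\le C\nu(D)^\gamma$.*

For example, let $\hat x\in\Omega$ be within $\eta$ of the true signal $x\in Z$ on $[-n,T+n]$. Let $D$ consist of the shifts of $\hat x$ by the multiples of $\Delta$ in $[0,T]$. Then $\nu(D)\le\eta+2e^{-\lambda n}+\Delta+r_T$, where $r_T$ is the radius within which $\{\sigma^tx:0\le t\le T\}$ covers $Z$.

## 3 A Nonlinear "Deterministic" ICA Algorithm

A good decoder should have independent outputs, lose no information, and leave no output constant. We measure violations of these requirements by
$$\begin{aligned}
I_D(w)&=\max_{z_1,\dots,z_d\in D}\ \min_{z\in D}\ \max_k\rho(w_kz,w_kz_k),\\
R_D(w)&=\max_{z,z'\in D}\big[\rho(z,z')-L\max_k\rho(w_kz,w_kz')\big]_+,\\
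J_D(w)&=\max_k\big[1/L-\operatorname{diam}w_k(D)\big]_+,
\end{aligned}$$
and set $\ell_D=I_D+R_D+J_D$. The set of decoders is compact by the Arzelà–Ascoli theorem, so a minimizer exists.

**Algorithm 1** Nonlinear deterministic ICA

```
input   A record of x, the number of sources d, and a bound L.
output  A decoder.
  Form the set D of time shifts of the record.
  Return a decoder minimizing I_D + R_D + J_D.
```

We give no running-time bound for this minimization. The first inequality of Theorem 2.4 holds for every decoder, so it also applies to one found by a heuristic.

### 3.1 Related Works

Our formulation, in which the error is controlled by the niceness of an individual data set, follows Huang et al. [2015a,b]. Their mixtures are linear, and their algorithm runs in polynomial time.

For nonlinear mixtures, Hyvärinen and Morioka [2017] and Schell and Oberhauser [2021] obtain identifiability from temporal dependence. They assume differentiable instantaneous mixing and non-degenerate densities for pairs of source values. Levin [2017] uses the local distribution of velocities. These non-degeneracy assumptions fail for the state of a deterministic system, which determines both its velocity and its future. Ahuja et al. [2021] treat deterministic dynamics and identify latent states up to maps that intertwine admissible dynamics. In our setting, Theorem 2.1 decides when such maps must respect the individual sources.

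Meyerovitch [2014] studies direct factorization in topological dynamics for countable groups, mainly for subshifts. Kułaga [2011] and Ryzhikov [2016] study isomorphisms between products of measure-preserving flows. We know of no earlier necessary and sufficient condition of the kind in Theorem 2.1.

Several ideas in the proofs are classical. Lemma 4.2 adapts to orbit spaces the argument of Gleason and Palais [1957] that finite-dimensional, locally arcwise connected groups are locally compact. Its last step follows van Dantzig and van der Waerden [1928]. Comparing decompositions by recombining the coordinates of two points is standard in algebra [Chang et al., 1964]. Our example of noise follows the treatment of the Hilbert cube shift by Lindenstrauss and Weiss [2000].

## 4 Proofs

### 4.1 Three lemmas

We use three facts about tones of transitive flows.

**(T1)** The ratio of two tones of equal frequency is invariant, hence constant. So every automorphism multiplies each tone by a constant.

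**(T2)** Normalize the tones in $\phi_Y$ to equal 1 at a point with dense orbit. Then $K_Y$ is the closure of a one-parameter subgroup of a product of circles. Hence it is a compact group, and all its orbits are dense.

**(T3)** If $Z=U\times V$, then $\phi_Z$ and $(\phi_U,\phi_V)$ are functions of each other. Indeed, by (T1), $U^t$ and $V^t$ multiply a tone $\chi$ of $Z$ by characters of $t$. Thus $\chi(\cdot,v_0)$ and $\chi(u_0,\cdot)$ are tones of $U$ and $V$. Their product has the frequency of $\chi$, so it is proportional to $\chi$.

**Lemma 4.1.** *Let $X,W$ be compact metric spaces, $Y$ a transitive flow, and $f:X\times Y\to W$ continuous. If the maps $(a,y)\mapsto f(a,Y^ty)$, $t\in\mathbb R$, form a uniformly precompact set, then $f$ depends on $y$ only through $\phi_Y(y)$.*

*Proof.* Fix $a$ and compose $f(a,\cdot)$ with any continuous real function on $W$. The shifts of the resulting function are precompact in $C(Y)$. On their closed complex linear span, the shift operators have compact closure in the strong operator topology, and this closure is an abelian group. By the Peter–Weyl theorem, the span is generated by eigenfunctions. An eigenfunction has constant modulus by transitivity, so it is a multiple of a tone. ∎

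The next lemma is the only place in the proof of Theorem 2.1 where dimension is used.

**Lemma 4.2.** *Let $Z$ be transitive, $W$ a finite-dimensional flow, and $f_0:Z\to W$ a morphism. For every $g\in G(Z)$, the set*
$$\{f_0\circ g\circ g':g'\in G(Z),\ f_0\circ g'=f_0\}$$
*is uniformly precompact.*

*Proof.* Write $G=G(Z)$ and $\mathcal O=\{f_0g:g\in G\}$. For $f,f'\in\mathcal O$, let $\theta(f,f')$ be the infimum of the uniform diameters of the sets $\{fg_t:0\le t\le1\}$, over paths $g_t$ in $G$ with $g_0=\mathrm{id}$ and $fg_1=f'$.

Reversing and concatenating paths shows that $\theta$ is a metric, and it dominates the uniform metric. Conjugating paths shows that $G$ acts on $\mathcal O$ from the right by $\theta$-isometries. For every path $g_t$ in $G$, the map $t\mapsto fg_t$ is $\theta$-continuous. Hence $(f,t)\mapsto fg_t$ is jointly continuous. We give $\mathcal O$ the metric $\theta$ from now on.

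A morphism is determined by its value at a point with dense orbit. Evaluation at such a point therefore embeds every compact subset of $\mathcal O$ in $W$.

We use integral Čech cohomology of compact pairs. It satisfies exactness, homotopy invariance, strong excision and continuity [Eilenberg and Steenrod, 1952], and it vanishes above the covering dimension. So there is a largest $n$ such that $\check H^n(A,B)\ne0$ for some compact pair $B\subset A\subset\mathcal O$. Choose such a pair and a nonzero class $\xi$. By continuity and Zorn's lemma, we may shrink $A$ so that $\xi$ remains nonzero but vanishes on $(A',B)$ for every compact $A'$ with $B\subset A'\subsetneq A$. Pick $f_*\in A\setminus B$. Put $r=\theta(f_*,B)$, or $r=1$ if $B$ is empty.

We claim that $A$ contains the open $r$-ball about $f_*$. Otherwise there is a path $g_t$ from the identity such that $f_*g_t$ avoids $B$ and $f_*g_1\notin A$. Define $H_t(a)=ag_t^{-1}$ and the compact sets
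$$X=\bigcup_{0\le t\le1}H_t(A),\qquad E=H_1(A)\cup\bigcup_{0\le t\le1}H_t(B).$$
Then $B\subset E$ and $f_*\notin E$. The maps $H_t:(A,B)\to(X,E)$ deform the inclusion to a map with image in $E$. Hence the inclusion induces zero in cohomology.

On the other hand, the induced map is the composition
$$\check H^n(X,E)\to\check H^n(A\cup E,E)\cong\check H^n(A,A\cap E)\to\check H^n(A,B).$$
The first arrow is onto because $\check H^{n+1}(X,A\cup E)=0$. The image of the last arrow contains $\xi$, because $A\cap E\ne A$ and so $\xi$ vanishes on $(A\cap E,B)$. This contradiction proves the claim.

Since $G$ acts transitively by isometries, every closed ball of radius $r/2$ is compact. Let $A_0=\{f_0\}$, and let $A_{j+1}$ be the closed $r/4$-neighbourhood of $A_j$. By induction each $A_j$ is compact, being closed and covered by finitely many such balls. Each $A_j$ is preserved by the stabilizer of $f_0$. Subdividing a path from $f_0$ to $f_0g$ shows that $f_0g$ lies in some $A_j$, and the lemma follows. ∎

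**Lemma 4.3.** *Let $Z=S\times Y$ be as in Theorem 2.1, and suppose that $Y$ does not modulate $S$. Let $q:Z\to Z'$ be a surjective morphism such that the maps $Y^t$ descend to $Z'$ and $(s,\phi_Y(y))$ is a function of $q$. Then every $g\in G(Z')$ descends to an automorphism of $S$.*

*Proof.* View $s$ as a morphism $Z'\to S$. The descended maps $Y^t$ lie in $G(Z')$ and fix $s$. By Lemma 4.2, the maps $s\circ g\circ q\circ Y^t$ form a precompact set. By Lemma 4.1,
$$(s\circ g\circ q)(s,y)=m_{\phi_Y(y)}(s)$$
for a continuous family of maps $m_k:S\to S$.

The coordinates of $\phi_Y$ are tones of $Z'$. By (T1), $g$ therefore descends to a map $(s,k)\mapsto(m_ks,k_0k)$ of $S\times K_Y$. The same holds for $g^{-1}$, so each $m_k$ is a homeomorphism. Since $g$ commutes with the flow, (2) holds with $\tilde S^t=S^t$. There is no modulation, so all the $m_k$ are equal. ∎

### 4.2 Proof of Theorem 2.1

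Suppose first that $m$ is a modulation. Then $u=m_{\phi_Y(y)}(s)$ and $v=y$ define a decomposition of $Z$. If statement 2 held, the $\bar V$-coordinate would be a function of $s$ and also of $y$, hence constant. Then $s=m_{\phi_Y(y)}^{-1}(u)$ would be a function of $u$ alone. This is impossible because the $m_k$ are not all equal.

Now suppose that there is no modulation, and let $Z\cong U\times V$. Write $s=F(u,v)$ and $G=G(Z)$. The maps $Y^t,U^t,V^t$ all belong to $G$. Fix a point with dense orbit, with coordinates $(s_0,y_0)$ and $(u_0,v_0)$.

**Step 1: finite-dimensional parts of $U$ and $V$.** Lemma 4.3 with $Z'=Z$ gives flows $P^t,Q^t$ on the space $S$ such that
$$F(U^tu,v)=P^tF(u,v),\qquad F(u,V^tv)=Q^tF(u,v).\tag{3}$$
Put $\bar u=F(u,v_0)$ and $\bar v=F(u_0,v)$. Their ranges $\bar U,\bar V\subset S$ are finite-dimensional flows under $P^t$ and $Q^t$ respectively, and $\bar u,\bar v$ are morphisms onto them.

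The orbit of $v_0$ is dense, so by (3) the value $\bar u$ determines the whole function $F(u,\cdot)$. Likewise $\bar v$ determines $F(\cdot,v)$. Thus $s$ is a function of $(\bar u,\bar v)$. It remains to prove that $\bar u$ and $\bar v$ are functions of $s$.

**Step 2: a factor on which recombination is invertible.** We would like to apply Lemma 4.3 to the maps $z\mapsto(u(Y^rz),v(z))$. These may not be invertible, so we first pass to a factor.

The morphism $\bar u$ is fixed by $V^t$. Lemmas 4.2 and 4.1 therefore show that
$$\bar u\circ g\ \text{ is a function of }(u,\phi_V(v))\quad\text{for every }g\in G.\tag{4}$$
Declare $u\sim u'$ if $\phi_U(u)=\phi_U(u')$ and $\bar ug(u,v)=\bar ug(u',v)$ for all $g\in G$ and $v\in V$. This is a closed invariant equivalence relation, so $U'=U/{\sim}$ is a flow. Define $V'$ symmetrically, and let $q:Z\to Z'=U'\times V'$ be the quotient map.

We claim that the two maps
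$$z\mapsto([u],\phi_V(v))\qquad\text{and}\qquad z\mapsto\big(\phi_Z(z),(\bar ug(z))_{g\in G}\big)$$
have the same fibres. The second is a function of the first by (4) and (T3). Conversely, suppose that the second agrees at $(u,v)$ and $(u',v')$. Then the phases agree, and (4) gives $\bar ug(u,v)=\bar ug(u',v)$ for all $g$. Replacing $g$ by $gV^t$ extends this equality along the orbit of $v$. By (T2) and (4), it extends to all of $V$. Hence $u\sim u'$.

By (T1), $G$ permutes the fibres of the second map. So $G$ acts on $U'\times K_V$. By symmetry it acts on $K_U\times V'$, and therefore on $Z'$. The action of $Y^r$ on $U'\times K_V$ has the form
$$(a,k)\mapsto(c_r(a,k),k_rk).$$
It is invertible, so each $c_r(\cdot,k)$ is a bijection of $U'$. Consequently
$$e_r(a,b)=\big(c_r(a,\phi_V(b)),\,b\big)$$
is a homeomorphism of $Z'$. It satisfies $e_r(qz)=q(u(Y^rz),v(z))$. This identity shows that $e_r$ commutes with the flow, depends continuously on $r$, and is the identity at $r=0$. Thus $e_r\in G(Z')$.

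By Step 1 and (T3), $(s,\phi_Y(y))$ is a function of $q$. Lemma 4.3 now provides automorphisms $\psi_r$ of $S$ with
$$F\big(u(Y^rz),v(z)\big)=\psi_r(s(z))\qquad\text{for all }z,r.\tag{5}$$

**Step 3: the maps $\psi_r$ form a group.** Define
$$M(s,y',y)=F\big(u(s,y'),v(s,y)\big).$$
By (5), $M(s,Y^ry,y)=\psi_r(s)$. Hence $M(s,Y^ty',Y^ty)=M(s,y',y)$ whenever $y$ and $y'$ lie on one orbit. Such pairs are dense in $Y\times Y$, so the equality holds for all pairs. Thus $M(s,Y^ty',y)=M(s,y',Y^{-t}y)$. For fixed $y$, these functions of $(s,y')$ lie in the compact family $\{M(\cdot,\cdot,y''):y''\in Y\}$. By Lemma 4.1,
$$M(s,y',y)\ \text{ depends on }y'\text{ only through }\phi_Y(y').\tag{6}$$

Consider the points $z_1=V^tY^rz$, $z_2=Y^rV^tz$ and $z_3=V^tz$. By (3), all three have $S$-coordinate $Q^ts(z)$. By (T1), $z_1$ and $z_2$ have the same value of $\phi_Y$. So (6) and (5) give
$$F(u(z_1),v(z_3))=F(u(z_2),v(z_3))=\psi_r(s(z_3)).$$
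Since $u(z_1)=u(Y^rz)$, this says that
$$F\big(u(Y^rz),v\big)=\psi_r\big(F(u(z),v)\big)\tag{7}$$
for $v=V^tv(z)$. The pairs $(z,V^tv(z))$ are dense in $Z\times V$, so (7) holds for all $z$ and $v$. Applying it twice yields $\psi_{r+t}=\psi_r\psi_t$.

**Step 4: this group is trivial.** Put $m_y=M(\cdot,y,y_0)$. Then $m_{y_0}=\mathrm{id}$, and $m_{Y^ry}=\psi_rm_y$ by (7).

Given $y$, choose $r_n$ with $Y^{r_n}y_0\to y$, and pass to a subsequence along which $Y^{-r_n}y_0$ converges to some $y^*$. Then $\psi_{r_n}\to m_y$ and $\psi_{-r_n}\to m_{y^*}$ uniformly. So $m_y$ is a homeomorphism with inverse $m_{y^*}$, and it commutes with $S^t$. Therefore
$$m_{Y^ty}\,S^t=(\psi_tS^t)\,m_y.$$
Here $\psi_tS^t$ is a flow, and $m_y$ depends only on $\phi_Y(y)$ by (6). As there is no modulation, $m_y=\mathrm{id}$ for all $y$. Hence $\psi_r=\mathrm{id}$ for all $r$.

By (7) with $v=v_0$, the map $\bar u$ is invariant under $Y^r$. Since $Y$ is transitive, $\bar u$ is a function of $s$. Exchanging $U$ and $V$ gives the same for $\bar v$. The resulting morphism $S\to\bar U\times\bar V$ is injective by Step 1. It is onto because $u$ and $v$ vary freely. This proves statement 2.

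Finally, if $S$ is prime, statement 2 implies identifiability. Conversely, identifiability implies statement 2 with one trivial factor. It also implies primality, since a nontrivial decomposition $S\cong S'\times S''$ would make $Z\cong S'\times(S''\times Y)$ split $S$. ∎

### 4.3 Proofs of Proposition 2.2 and Corollary 2.3

A nontrivial transitive flow contains an arc, so a product of $n$ such flows contains an $n$-cube. It follows that every finite-dimensional transitive flow is a finite product of primes, and that a periodic orbit is prime.

*Proof of Proposition 2.2.* (a) If $Y$ has no nonconstant tone, then $K_Y$ is a point and there is no modulation. Otherwise, identify $S$ with the unit circle and multiply by a nonconstant tone of $Y$. This is a modulation.

(b) We first show that $S$ is prime. Suppose $S=S'\times S''$ with both factors nontrivial, and let $(a,b)$ have dense orbit. Choose $\eta$ so that the orbit maps of $a$ and $b$ are injective on $[-\eta,\eta]$. For small $r\in(0,\eta)$, the orbit of $(S'^ra,b)$ stays uniformly close to that of $(a,b)$. Expansivity gives $(S'^ra,b)=S^\tau(a,b)$ with $|\tau|<\eta$. This forces both $\tau=r$ and $\tau=0$, a contradiction.

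Next let $m$ satisfy (2), and write $m_y$ for $m_{\phi_Y(y)}$. The map $(s,y)\mapsto m_y^{-1}m_{Y^ry}(s)$ is a morphism $S\times Y\to S$, and it converges uniformly to the projection as $r\to0$. Apply expansivity at a point with dense orbit. For each small $r$, the morphism must equal $(s,y)\mapsto S^\tau s$ for some $\tau$. Hence $m_{Y^{nr}y}=m_yS^{n\tau}$ for all integers $n$.

If $\tau\ne0$, the maps $S^{n\tau}$ lie in a compact family, so the whole flow $S$ is equicontinuous. Expansivity then places every sufficiently small ball inside a bounded orbit segment. Finitely many such segments cover $S$, so its dense orbit is periodic, contrary to assumption. Thus $\tau=0$ for all small $r$. So $m_y$ is constant along orbits, and hence constant. Theorem 2.1 applies. ∎

*Proof of Corollary 2.3.* Let $Z\cong U_1\times\dots\times U_k\times N'$ be another representation, and put $S=\prod_iS_i$ and $U=\prod_jU_j$. Noise has no nonconstant tone, so $N$ does not modulate $S$. Apply Theorem 2.1 to the decomposition $U\times N'$. The flow $\bar V$ is a finite-dimensional factor of $N'$, hence trivial. So $s$ is a function of $u$. By symmetry $u$ is a function of $s$, and we may discard the noise.

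Assume statement 1. For each $i$ and $j$, the coordinate $s_i$ is a function either of $u_j$ or of $(u_l)_{l\ne j}$. The second alternative cannot hold for every $j$, since $s_i$ is not constant. So $s_i$ is a function of a single coordinate $u_{j(i)}$. The bijection $U\to S$ is then a product of maps
$$U_j\to\prod_{i:\,j(i)=j}S_i,$$
and each of these must be a bijection. Since $U_j$ is prime, exactly one index $i$ occurs. This is statement 2.

Conversely, suppose that $S_i$ is modulated. Replace it by the modulated flow and factor that flow into primes. This gives a representation in which no single source determines $s_i$.

For the last assertion, a flow without nonconstant tones has none on any of its factors, so statement 1 holds. ∎

### 4.4 Proof of Theorem 2.4

Throughout, $C$ denotes constants with the stated dependence. We identify $Z$ with $\prod_iS_i$, whose maximum metric is equivalent to $\rho$. For $\tau\in\mathbb R^d$, write $S^\tau=\prod_iS_i^{\tau_i}$. Note that
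$$\rho(\sigma^ta,\sigma^tb)\le e^{\lambda|t|}\rho(a,b),\qquad\rho(\sigma^ta,a)\le|t|.\tag{8}$$

The loss is defined for all nonempty compact sets, and $|\ell_Z(w)-\ell_D(w)|\le C\nu(D)$. It therefore suffices to show that $\ell_Z(w)\le\delta$ implies $\operatorname{err}(w)\le C\delta^\gamma$. Since $\operatorname{err}\le2$, we may assume that $\delta>0$ is small. We may also assume $d\ge2$.

Fix $k$. Put $u=w_k$ and $v=(w_j)_{j\ne k}$, with the maximum metric on tuples. The bound on $R_Z$ gives
$$\rho(z,z')\le L\rho(uz,uz')+L\rho(vz,vz')+\delta.\tag{9}$$

**Step 1: delaying one output shifts the sources.** Fix a small constant $b>0$. For $z\in Z$, the bound on $I_Z$ provides $z'\in Z$ with
$$\rho(uz',\sigma^buz)\le\delta,\qquad\rho(vz',vz)\le\delta.$$
Let $n=\log(1/\delta)/(2\lambda)$. By (8) and (9), the orbits of $z$ and $z'$ stay within $C(b+\sqrt\delta)$ for $|t|\le n$. For $b$ and $\delta$ small, (C2) applies in every coordinate. Put $\eta=\delta^{\min\{1,\alpha/(2\lambda)\}}$ and
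$$E(z,\tau)=\rho(uS^\tau z,\sigma^buz)+\rho(vS^\tau z,vz).$$
We obtain $\tau(z)\in[-\tau_0,\tau_0]^d$ with $E(z,\tau(z))\le C\eta$.

**Step 2: the shift is nearly constant.** By (C1) and (9), all $\tau,\tau'\in[-\tau_0,\tau_0]^d$ satisfy
$$|\tau-\tau'|\le C\big(E(z,\tau)+E(z,\tau')+\delta\big).$$
The function $E$ is Lipschitz in both arguments, and $E(\sigma^tz,\tau)\le e^\lambda E(z,\tau)$ for $|t|\le1$. It follows that
$$|\tau(z)-\tau(z')|\le C\big(\eta+\rho(z,z')\big),\qquad|\tau(\sigma^tz)-\tau(z)|\le C\eta(1+|t|),$$
where the second bound is obtained by summing over unit time steps.

By (C3), an orbit segment of length $C_0r^{-\beta}$ joins any two $r$-balls of the product. So the oscillation of $\tau(\cdot)$ is at most $C(r+\eta r^{-\beta})$. Take $r=\eta_1:=\eta^{1/(1+\beta)}$. Then a single $\tau$ satisfies $E(z,\tau)\le C\eta_1$ for all $z$, and hence
$$\rho(vS^\tau z,vz)\le C\eta_1,\qquad\rho(uS^{\tau-b\mathbf 1}z,uz)\le C\eta_1\qquad\text{for all }z.\tag{10}$$

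**Step 3: one of $u,v$ ignores each source.** Fix $i$. At least one of $|\tau_i|$ and $|\tau_i-b|$ is at least $b/2$. Suppose it is $|\tau_i|$; the other case is identical, with $u$ in place of $v$.

Let $z,z'$ differ only in coordinate $i$, and put $N=\lceil2C_0r^{-\beta}/b\rceil$. By (C3), we can move their $i$th coordinates by at most $r$ so that $S_i^{N\tau_i}$ sends both into the same $r$-ball. The images of the modified points under $S^{N\tau}$ are then within $Cr$. Applying (10) $N$ times to each gives
$$\rho(vz,vz')\le C(r+N\eta_1).$$
The choice $r=\eta_1^{1/(1+\beta)}=\delta^\gamma$ bounds this by $C_1\delta^\gamma$, for a constant $C_1$ that we take to be the same for all $i$ and $k$.

**Step 4: counting.** Say that output $k$ *hears* source $i$ if changing $s_i$ alone can change $w_k$ by more than $C_1\delta^\gamma$. Step 3 holds for every $k$, so each source is heard by at most one output.

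An output that hears no source has diameter at most $dC_1\delta^\gamma$. For small $\delta$ this contradicts $J_Z(w)\le\delta$. There are $d$ outputs and $d$ sources, so each output hears exactly one source, and these sources are distinct. Changing the unheard coordinates one at a time gives $\operatorname{err}(w)\le dC_1\delta^\gamma$.

**Step 5: a decoder with small loss exists.** For small $\kappa>0$, the map $z\mapsto\kappa s_i(z)$ is 1-Lipschitz from $(Z,\rho)$ to $[-1,1]^p$. Extend it coordinatewise to a 1-Lipschitz map $g_i:\Omega\to[-1,1]^p$, and put $w_i^*(a)(t)=g_i(\sigma^ta)$. By (8), $w^*$ is a decoder.

On $Z$, the output $w_i^*$ depends only on $s_i$, and $\rho(w_i^*z,w_i^*z')\ge\kappa|s_i(z)-s_i(z')|$. So $\ell_Z(w^*)=0$ for all large $L$. Then $\ell_D(\hat w)\le\ell_D(w^*)\le C\nu(D)$, which proves the second assertion. ∎

### 4.5 Examples

**Finite dimension is needed.** Let $S=Y$ be the closed unit ball of $L^\infty(\mathbb R;\mathbb C)$, with the weak-* topology and the shift. This flow is topologically mixing, so $S\times Y$ is transitive and has no nonconstant tone. Put $\vartheta_y(t)=\int_t^{t+1}\operatorname{Re}y$. Weak-* convergence of $y$ implies locally uniform convergence of $\vartheta_y$. Hence $u=e^{i\vartheta_y}s$ and $v=y$ define a decomposition. It violates statement 2 of Theorem 2.1, by the argument at the start of Section 4.2.

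**Continuous time is needed.** Let $S=Y$ be a hyperbolic automorphism of the two-torus. It is finite-dimensional and mixing. Yet $u=s+y$ and $v=y$ violate statement 2.

**Nontrivial noise exists.** Let $f:\Omega\to W$ be a morphism onto a nontrivial flow. Choose $a,b\in\Omega$ and a continuous real function $g$ on $W$ with $gf(a)=-2$ and $gf(b)=2$. For $l$ large, every signal agreeing with $a$ on $[-l,l]$ has $gf\le-1$, and every signal agreeing with $b$ there has $gf\ge1$.

For $\zeta\in[0,1]^n$, place the restriction of $(1-\zeta_j)a+\zeta_jb$ to $[-l,l]$ on the window centred at $t_j=j(2l+2)$. Interpolate linearly between the windows and extend by constants. This maps the $n$-cube continuously into $\Omega$.

If $\dim W<n$, the $n$ pairs of sets $\{gW^{t_j}\le-1\}$ and $\{gW^{t_j}\ge1\}$ have closed separators with empty common intersection. Their preimages would separate the opposite faces of the cube and have empty intersection, which is impossible. Both facts are in Hurewicz and Wallman [1941]. Thus $W$ is infinite-dimensional, and $\Omega$ is noise.
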